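# Relative Approximation of the Total Variation Distance between Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of approximating, within a factor $1\pm\varepsilon$, the total variation distance between two log-concave densities $p\propto e^{-f}$ and $q\propto e^{-g}$ on $\mathbb R^n$. Bhattacharyya, Feng and Srivastava solved it for Gaussians and left the log-concave case open. We give a fully polynomial randomized approximation scheme whenever the difference $f-g$ is a polynomial of fixed degree plus a network with one hidden layer of piecewise-polynomial units. The width and weights of the network are unrestricted, the shared part of the potentials is arbitrary, and the supports may be different polyhedra. The proof rests on a new reverse Hölder inequality for such networks. We also show that no scheme exists in general. Oracle access requires exponentially many queries, and a single ReLU in a second hidden layer makes approximation within any factor NP-hard.

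## 1. Introduction

Many questions in machine learning ask how far a distribution moves when its specification changes. A posterior moves when the prior is replaced or when records are deleted. An energy-based model moves when its units are merged or its weights are rounded. The total variation (TV) distance measures the largest resulting change in the probability of any event. This change may be extremely small, so it is natural to ask for a small *relative* error.

Relative approximation has mostly been studied for discrete models. Exact computation is #P-complete already for product distributions [6], but they admit a fully polynomial randomized approximation scheme (FPRAS) [14, 1]. Schemes are also known for Bayesian networks of bounded treewidth [7], several classes of spin systems [15], and mixtures of product distributions [4]. In the continuous setting, Bhattacharyya, Feng and Srivastava [5] gave a scheme for two Gaussians. They named general log-concave distributions as an open direction.

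Log-concave functions can be sampled and integrated in polynomial time [21]. One can therefore normalize both densities and average $(1-q/p)_+$ over samples from $p$, as in [8]. This gives only an additive error, for two reasons. The errors in the normalizing constants may exceed the distance, and the distance may come from a region that no sample visits.

In this paper, we show that the general problem is intractable and give an FPRAS for a large class of pairs. The class is defined by the *difference* of the potentials. For differences computed by ReLU networks, the dividing line is the depth: one hidden layer admits an FPRAS, and two do not unless NP = RP. The positive result covers truncated Gaussians, convex polynomial potentials, hinge-loss Markov random fields, and posteriors built from lasso, Huber, quantile and hinge terms. To our knowledge, no scheme was known for these families.

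The main step is a structural theorem. A shallow network can have exponentially many pieces, and its units can cancel almost exactly. We prove that conditioning a log-concave measure on at most *two* of the network's halfspaces nevertheless exposes every region that matters. This extends the reverse Hölder inequalities for polynomials [10, 11] to shallow networks, after an explicit change of density.

Several ingredients have precedents. Lewis [19] showed that every finite-dimensional subspace of $L^1$ admits a good change of density, and Lewis weights are used for TV distance in [4]. That theorem does not provide a density that we can sample here. Restricting a ReLU network to random lines and grouping nearly parallel units are techniques from learning under Gaussian inputs [13, 12]. Our setting requires relative bounds at every scale, including the far tails of an arbitrary log-concave measure.

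Section 2 describes the problem and the estimator. Section 3 states the guarantees, and Section 4 proves them from four lemmas whose proofs are in the Appendix. Section 5 gives the lower bounds, and Section 6 discusses limitations.

## 2. Direct Estimation of the Distance

### 2.1 Problem Formulation

Let $f,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex. Their domains $D_P,D_Q$ are full-dimensional polyhedra, possibly all of $\mathbb R^n$, given by rational inequalities. The distributions $P,Q$ have densities
$$p=e^{-f}/Z_P,\qquad q=e^{-g}/Z_Q .$$
We are given value oracles for $f$ and $g$ and a number $\varepsilon\in(0,1)$. The goal is to output, with probability at least $2/3$, a number within a factor $1\pm\varepsilon$ of
$$\Delta=\tfrac12\int|p-q|\,dx .$$
We count oracle calls and operations on real numbers, including exponentials and logarithms.

A *shallow spline* of degree $k$ on nonconstant affine functions $\ell_1,\dots,\ell_m$ is a function
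$$h=\varphi_0+\sum_{i=1}^m\varphi_i\,\mathbf 1\{\ell_i>0\},\tag{1}$$
where the $\varphi_i$ are polynomials on $\mathbb R^n$ of degree at most $k$. Every network with one hidden layer of piecewise-polynomial units has this form. For ReLU networks, $k=1$.

We consider pairs for which $D_P\cap D_Q$ is divided into polyhedral cells $D_1,\dots,D_s$, on each of which $f-g$ is a shallow spline. Usually $s=1$.

**Polynomial potentials.** Two Gaussians truncated to different polyhedra give $k=2$. Convex quartic potentials give $k=4$.

**Regression posteriors.** Let $f$ be a sum of squared, absolute, quantile, Huber or hinge losses of a linear predictor, plus a ridge, lasso or fused-lasso penalty. Let $g$ be another such sum, on any other data set. Then $k\le2$. The same holds for two hinge-loss Markov random fields [2].

**Polyhedral potentials.** If $f$ and $g$ each also contain one maximum of affine functions, we use one cell for each pair of maximizing indices.

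### 2.2 A Formula without Normalizing Constants

Put $h=f-g$, so that $h=-\infty$ on $D_P\setminus D_Q$ and $h=+\infty$ on $D_Q\setminus D_P$. Then
$$q/p=e^{h+\theta^*},\qquad\theta^*=\log(Z_P/Z_Q).$$
Everything shared by the two potentials cancels, and one unknown scalar remains. Placing structure on the ratio alone and normalizing it with samples is the density-ratio formulation used for Markov networks by Liu et al. [20]. A ratio normalized with samples is also used for TV distance in [15].

Define
$$a(\theta)=\mathbb E_P\big(1-e^{h+\theta}\big)_+,\qquad b(\theta)=\mathbb E_Q\big(1-e^{-h-\theta}\big)_+ .$$
The function $a$ is nonincreasing, $b$ is nondecreasing, and $a(\theta^*)=b(\theta^*)=\Delta$. Hence
$$\Delta=\inf_\theta\max\{a(\theta),b(\theta)\}.$$
The equation $a=b$ is a form of Bennett's acceptance-ratio identity [3].

### 2.3 A Stratified Estimator

The *strata* of $P$ are the following polyhedra, whenever they have nonempty interior:

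- the intersection of a cell $D_j$ with zero, one or two of the halfspaces $\{\pm\ell_i>0\}$;
- the part of $D_P$ that violates one specified inequality of $D_Q$.

They cover $D_P$ up to a null set. Put $\omega_P=\sum_W\mathbf 1_W/P(W)$, summing over the strata. Let $\hat\omega_P$ be the same sum with estimated masses. Draw $N$ independent points $X_{W,1},\dots,X_{W,N}$ from $P$ conditioned on each stratum $W$, and set
$$\hat a(\theta)=\frac1N\sum_W\sum_{r=1}^N\frac{\big(1-e^{h(X_{W,r})+\theta}\big)_+}{\hat\omega_P(X_{W,r})}.$$
This is the standard weighting for overlapping strata [17, 24]. Define $\hat b$ in the same way from $Q$. The estimator is
$$\hat\Delta=\inf_\theta\max\{\hat a(\theta),\hat b(\theta)\}.\tag{2}$$

Since $\hat a$ is nonincreasing and $\hat b$ is nondecreasing,
$$\min\{\hat a(\theta^*),\hat b(\theta^*)\}\le\hat\Delta\le\max\{\hat a(\theta^*),\hat b(\theta^*)\}.\tag{3}$$
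It therefore suffices to prove accuracy at the single unknown point $\theta^*$.

## 3. Relative Accuracy of the Estimator

### 3.1 Notation and Standard Facts

All log-concave measures below are probability measures with densities. We write $\mu_K$ for $\mu$ conditioned on $K$, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. We take $k,m\ge1$.

Put $\psi(x)=\min(|x|,1)$. This function is subadditive, and $\psi(\lambda x)\le\lambda\psi(x)$ for $\lambda\ge1$.

We use five known results.

**(F1)** Products, marginals and convex restrictions of log-concave functions are log-concave [23].

**(F2)** If $\nu$ is log-concave and $\varphi\ne0$ is a polynomial of degree at most $k$, then [11]
$$\nu\big(|\varphi|\le t\|\varphi\|_\nu\big)\le Ck\,t^{1/k}\qquad(t>0).$$
Let $E$ be any set of positive measure. Making the right side equal to $\nu(E)/2$, or to $1/2$, gives
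$$\|\varphi\|_\nu\le\big(Ck/\nu(E)\big)^k\,\|\varphi\|_{\nu_E},\tag{4}$$
$$\psi(\|\varphi\|_\nu)\le(Ck)^k\int\psi(\varphi)\,d\nu.\tag{5}$$

**(F3)** A log-concave density on $\mathbb R$ with variance one is at most $1$ [22]. In dimension at most three, a log-concave density with mean zero and identity covariance is at most $Ce^{-c|z|}$ [18].

**(F4)** If $\varphi$ is a univariate polynomial of degree at most $k$ and $E$ is a subset of an interval $J$ with $|E|>0$, then $\sup_J|\varphi|\le(4|J|/|E|)^k\sup_E|\varphi|$. This is Remez's inequality [9].

**(F5)** Let $F$ be convex on a convex body $K$, both given by oracles, with $|F|\le H$ and $H\ge1$. Suppose $K$ contains a given ball of radius $r$ and lies in a given ball of radius $R$. In time polynomial in $n$, $\log(HR/r)$ and $1/\delta$, one can sample within TV distance $\delta$ of the density proportional to $e^{-F}\mathbf 1_K$. In the same time, one can estimate $\int_Ke^{-F}$ within a factor $1\pm\delta$ with probability $1-\delta$ [21].

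The starting ball of nearly maximal density needed for (F5) is obtained by minimizing $F$ to within $1/2$ and shrinking the given ball toward that point by the factor $1/(4H)$.

### 3.2 Assumptions

The first assumption only fixes the size of an instance.

**Assumption 1 (Scale).** We are given an integer $L\ge n$ that bounds the bit length of the explicit input. On their domains, $f$ and $g$ lie between $2^{-L}|x|-2^L$ and $2^L(1+|x|)^L$.

This allows exponentially large weights and condition numbers.

**Assumption 2 (Shallow Difference).** We are given rational polyhedra $D_1,\dots,D_s$ that partition $D_P\cap D_Q$ up to null sets, and rational affine functions $\ell_1,\dots,\ell_m$. On each $D_j$, the difference $f-g$ is a shallow spline of degree $k$ on $\ell_1,\dots,\ell_m$.

The polynomials in (1) need not be given.

### 3.3 Sufficient Conditions for Relative Approximation

**Theorem 1.** *Under Assumptions 1 and 2, the estimator (2) with $N=\lceil(2knm)^{Ck}\varepsilon^{-2}\rceil$ can be computed in time $(2kL)^{O(k)}\varepsilon^{-O(1)}$ and satisfies*
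$$(1-\varepsilon)\Delta\le\hat\Delta\le(1+\varepsilon)\Delta$$
*with probability at least $2/3$. In particular, it is an FPRAS for every fixed $k$.*

Its variance is controlled by the following inequality.

**Theorem 2 (Reverse Hölder inequality).** *Let $\mu$ be log-concave on $\mathbb R^n$. Let $\mathcal W$ consist of all intersections of zero, one or two halfspaces $\{\pm\ell_i>0\}$ that have positive measure, and put $\omega=\sum_{W\in\mathcal W}\mathbf 1_W/\mu(W)$. Every shallow spline $h$ of degree $k$ on $\ell_1,\dots,\ell_m$ satisfies*
$$\int\frac{\psi(h)^2}{\omega}\,d\mu\le B\Big(\int\psi(h)\,d\mu\Big)^2,\qquad B=(2knm)^{Ck}.$$

For a polynomial difference, neither strata nor integration are needed.

**Corollary 1.** *Suppose $P$ and $Q$ are log-concave on any common convex support and $f-g$ is a polynomial of degree $k$. Then (2), with unweighted averages over $(Ck)^{2k}\varepsilon^{-2}$ samples from each distribution, has the accuracy stated in Theorem 1.*

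Theorem 2 also lets us compare networks as functions.

**Corollary 2.** *Let $P$ be log-concave and satisfy Assumption 1. There is an FPRAS for $\mathbb E_P|h_1-h_2|$, where $h_1,h_2$ are given one-hidden-layer ReLU networks with rational weights.*

### 3.4 Discussion of the Guarantees

First, the running time involves no lower bound on $\Delta$ and no separation between the hyperplanes.

Second, any common convex term may be added to $f$ and $g$, subject to Assumption 1. For example, Theorem 1 compares two logistic-regression posteriors that share their data but have different Gaussian or Laplace priors.

Third, pairs of halfspaces are needed in Theorem 2. On $\mathbb R$, take
$$f=\tfrac12x^2+2|x|,\qquad g=\tfrac12x^2+|x-\eta|+|x+\eta| .$$
The difference vanishes outside $(-\eta,\eta)$. A sample falls in this interval with probability $O(\eta)$, even after conditioning on any one of the six relevant half-lines.

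## 4. Proof of Relative Accuracy

### 4.1 Proof of Theorem 2

Write $I=\int\psi(h)\,d\mu$. The individual terms of (1) may be far larger than $I$. We will regroup them into at most $2m+1$ polynomials, each restricted to a member of $\mathcal W$ and each of size at most $(2knm)^{Ck}I$.

Merge repeated hyperplanes, and put
$$\alpha_u=\min\{\mu(\ell_u>0),\mu(\ell_u<0)\}.$$
Terms with $\alpha_u=0$ can be deleted or absorbed into $\varphi_0$. We may rescale any $\ell_u$ by a nonzero constant, since a change of sign only replaces $\varphi_u$ by $-\varphi_u$ and changes $\varphi_0$. These operations preserve $h$ almost everywhere.

**Frames.** A hyperplane may lie far in the tail of $\mu$, so we study it under a measure for which it is central. The *frame* of an index $o$ is defined as follows.

Choose the sign of $\ell_o$ so that $\alpha:=\mu(\ell_o>0)=\alpha_o$. Choose $\tau\in(0,\infty]$ so that $A=\{\ell_o>-\tau\}$ has measure $2\alpha$, and put $\nu=\mu_A$. Then $\ell_o$ has median zero under $\nu$. Rescale every $\ell_v$ so that $\|\ell_v\|_\nu=1$ and $\int\ell_v\ell_o\,d\nu\ge0$. Finally, put
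$$\rho(u,v)=\min\{\|\ell_u-\ell_v\|_\nu,\ \|\ell_u+\ell_v\|_\nu\}.$$

The wedge between two nearby hyperplanes may extend outside $A$. The first lemma controls the whole wedge through the part of a slab that lies inside $A$.

**Lemma 1 (Wedges).** *There is an absolute constant $c_0\in(0,1)$ for which the following holds in every frame. Let $\ell,\xi$ be affine, with $\|\ell-\ell_o\|_\nu\le c_0$ and $\|\xi\|_\nu\le\eta$, where $0<\eta\le c_0$. Put $U=\{|\ell|\le\eta\}$. Then $c\eta\le\nu(U)\le C\eta$. Moreover, some convex set $K\supseteq\{|\ell|\le\xi\}$ satisfies*
$$0<\mu(K)\le C\alpha\eta,\qquad\|\varphi\|_{\mu_K}\le(Ck)^k\|\varphi\|_{\nu_U}$$
*for all polynomials $\varphi$ of degree at most $k$.*

**A random segment.** Put $T=1/(16n)$ and $\Lambda=(C_1nm)^{12}$, where $C_1$ is a sufficiently large absolute constant. In a frame, draw $X,Y$ independently from $\nu$ and set $Z_t=X+t(Y-X)$. The function $t\mapsto\ell_u(Z_t)$ has slope $\sigma_u=\ell_u(Y)-\ell_u(X)$. Almost surely it has a unique zero $t_u$, which we call a *knot*.

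**Lemma 2 (Segments).** *For every nonnegative measurable $F$,*
$$\mathbb E\int_0^TF(Z_t)\,dt\le2T\int F\,d\nu.\tag{6}$$
*There is an event $\mathcal E$ of probability at least $c_1T$, with $c_1>0$ absolute and independent of $C_1$, on which:*

1. *$t_o\in[T/3,T/2]$, and $|\sigma_v|\le\Lambda$ for all $v$;*
2. *$|t_u-t_v|\ge\rho(u,v)/\Lambda$ for all $u,v$;*
3. *if $\rho(o,u),\rho(o,v)\le1/\Lambda$, then $\sigma_u>0$ and $|t_u-t_v|\le\Lambda\rho(u,v)$.*

**Clusters.** Frames depend on the index, so we group the hyperplanes using $\mu$ itself. Put
$$d(u,v)=\min\{\mu(\ell_u\ell_v<0),\ \mu(\ell_u\ell_v>0)\}.$$
Link $u$ and $v$ when $d(u,v)\le\Lambda^{-5}\max(\alpha_u,\alpha_v)$. The connected components are the *clusters*. Choose a center $o$ in each cluster.

**Lemma 3 (Separation).** *In the frame of the center $o$ of a cluster $\mathcal C$, all $u\in\mathcal C$ and $v\notin\mathcal C$ satisfy*
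$$\rho(o,u)\le\Lambda^{-2},\qquad\rho(u,v)\ge\Lambda^{-6}.$$

From now on, each $\ell_u$ in (1) has the sign given by the frame of its own cluster. Write $\varphi_S=\sum_{u\in S}\varphi_u$. The last lemma says that the combined jump across a suitably separated group of hyperplanes cannot be cancelled by the other terms.

**Lemma 4 (Jumps).** *Work in the frame of a cluster $\mathcal C$. Let $i\in S\subseteq\mathcal C$ and $0<\eta\le c_0$. Suppose that*
$$\rho(u,v)\ge\eta\quad\text{and}\quad\rho(u,i)\le m\,\rho(u,v)\qquad\text{for all }u\in S,\ v\in\mathcal C\setminus S.\tag{7}$$
*Then, with $U=\{|\ell_i|\le\eta\}$,*
$$\alpha\eta\;\psi(\|\varphi_S\|_{\nu_U})\le(2knm)^{Ck}I .$$

**The decomposition.** Call $\varphi\mathbf 1_W$ a *controlled term* if $\deg\varphi\le k$, $W\in\mathcal W$, and some convex $K\supseteq W$ satisfies
$$\mu(K)\,\psi(\|\varphi\|_{\mu_K})\le(2knm)^{Ck}I.\tag{8}$$
We show that $h$ is a sum of at most $2m+1$ controlled terms, ignoring terms supported on null sets.

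Fix a cluster $\mathcal C$ and its frame. By Lemma 3, $\rho(u,v)=\|\ell_u-\ell_v\|_\nu\le2\Lambda^{-2}\le c_0$ within $\mathcal C$. Take a minimum spanning tree of $\mathcal C$ for this metric, rooted at $o$. For $i\ne o$, let $i'$ be its parent and let $S_i$ be its subtree, including $i$. With $\chi_u=\mathbf 1\{\ell_u>0\}$, telescoping along the tree gives
$$\sum_{u\in\mathcal C}\varphi_u\chi_u=\varphi_{\mathcal C}\,\chi_o+\sum_{i\in\mathcal C\setminus\{o\}}\varphi_{S_i}(\chi_i-\chi_{i'}).\tag{9}$$

*Edge terms.* Put $\eta=\rho(i,i')$. For $u\in S_i$ and $v\in\mathcal C\setminus S_i$, the tree path from $u$ to $v$ uses the edge $ii'$. By minimality of the tree, every edge of this path has length at most $\rho(u,v)$. Hence (7) holds for $S_i$.

Almost everywhere,
$$\chi_i-\chi_{i'}=\mathbf 1\{\ell_i>0>\ell_{i'}\}-\mathbf 1\{\ell_i<0<\ell_{i'}\}.$$
These two sets lie in $\{|\ell_i|\le\xi\}$ for $\xi=\ell_i-\ell_{i'}$ and $\xi=\ell_{i'}-\ell_i$, respectively. For each of them, Lemma 1 gives a convex superset $K$ with
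$$\mu(K)\,\psi(\|\varphi_{S_i}\|_{\mu_K})\le(Ck)^k\alpha\eta\,\psi(\|\varphi_{S_i}\|_{\nu_U}).$$
Lemma 4 now gives (8).

*The center term.* Take $S=\mathcal C$, $i=o$ and $\eta=\Lambda^{-2}$, so that (7) is vacuous. Since $\nu(U)\ge c\eta$, inequality (4) gives
$$\|\varphi_{\mathcal C}\|_\nu\le(Ck\Lambda^2)^k\|\varphi_{\mathcal C}\|_{\nu_U}.$$
Lemma 4 then gives (8) for $\varphi_{\mathcal C}\chi_o$, with $K=A$.

*The polynomial term.* Summing (9) over the clusters expresses $h-\varphi_0$ as a sum of at most $2m$ controlled terms. Each satisfies $\int_W\psi(\varphi)\,d\mu\le\mu(K)\psi(\|\varphi\|_{\mu_K})$. By subadditivity,
$$\int\psi(\varphi_0)\,d\mu\le(2knm)^{Ck}I .$$
By (5), $\varphi_0$ is controlled, with $W=K=\mathbb R^n$.

**Conclusion.** On $W$ we have $1/\omega\le\mu(W)$. A controlled term therefore satisfies
$$\int_W\frac{\psi(\varphi)^2}{\omega}\,d\mu\le\mu(K)\int_K\psi(\varphi)^2d\mu\le\Big(\mu(K)\,\psi(\|\varphi\|_{\mu_K})\Big)^2 .$$
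Subadditivity of $\psi$ and the triangle inequality in $L^2(\omega^{-1}d\mu)$ prove Theorem 2. ∎

### 4.2 Sample Complexity and Running Time

*Proof of Theorem 1.* First suppose that the samples and masses are exact. Put $u=h+\theta^*$ and $G=(1-e^u)_+$. By the definition of $\omega_P$,
$$\mathbb E\,\hat a(\theta^*)=\int G\,dP=\Delta,\qquad\operatorname{Var}\hat a(\theta^*)\le\frac1N\int\frac{G^2}{\omega_P}\,dP .$$

On a cell $D_j$ of positive measure, $u$ is a shallow spline and $G\le\psi(u)$. There we also have $\omega_P\ge\omega/P(D_j)$, where $\omega$ is the weight of Theorem 2 for $\mu=P_{D_j}$. Consequently,
$$\int_{D_j}\frac{G^2}{\omega_P}\,dP\le B\Big(\int_{D_j}\psi(u)\,dP\Big)^2 .$$
Since $\psi(u)\le2|1-e^u|$, the integrals on the right sum to at most $2\int|p-q|=4\Delta$.

On $D_P\setminus D_Q$, we have $1/\omega_P\le P(D_P\setminus D_Q)\le\Delta$ almost everywhere, so this set contributes at most $\Delta^2$. Altogether,
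$$\operatorname{Var}\hat a(\theta^*)\le17B\Delta^2/N .$$
The same holds for $\hat b(\theta^*)$. For $N\ge CB/\varepsilon^2$, Chebyshev's inequality puts both within a factor $1\pm\varepsilon/3$ of $\Delta$ with probability at least $0.9$.

Next we implement the sampling and integration. Each distribution has at most $s(2m+1)^2+L$ strata. Linear programming identifies those with nonempty interior. In each of them, and in each domain, it finds a ball of radius $2^{-\mathrm{poly}(L)}$ within distance $2^{\mathrm{poly}(L)}$ of the origin.

By Assumption 1, the integral of the unnormalized density over this ball is at least $\exp(-2^{\mathrm{poly}(L)})$. The lower bound in Assumption 1 then shows that truncating at radius $2^{\mathrm{poly}(L)}\log(2/\delta)$ loses at most a fraction $\delta$ of the mass of the set. On the truncated set, (F5) runs in time $\mathrm{poly}(L,1/\delta)$.

Take $\delta$ to be a small constant times $\varepsilon$, divided by the total number of samples. With probability at least $0.9$, the samples can be coupled to equal exact ones, and every stratum mass is estimated within a factor $1\pm\varepsilon/3$. All summands of $\hat a$ and $\hat b$ are nonnegative, so the mass errors change them by a factor $1\pm\varepsilon/3$. Inequality (3) gives the stated accuracy.

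To compute (2), sort the finite values of $-h$ at the samples. Between consecutive values, $\hat a$ is affine in $e^\theta$ and $\hat b$ is affine in $e^{-\theta}$. A crossing is found by solving a quadratic equation. If there is none, the infimum is a limit at $\pm\infty$. ∎

*Proof of Corollary 1.* By (5),
$$\mathbb E_PG^2\le\psi(\|u\|_P)^2\le(Ck)^{2k}\big(\mathbb E_P\psi(u)\big)^2\le16(Ck)^{2k}\Delta^2 .$$
The same holds for $Q$. Apply Chebyshev's inequality and (3). ∎

*Proof of Corollary 2.* Put $h=h_1-h_2$. Apply Theorem 2 to $\lambda h$, divide by $\lambda^2$, and let $\lambda\downarrow0$. Monotone convergence gives $\int h^2/\omega\,dP\le B(\mathbb E_P|h|)^2$. Use the stratified average with integrand $|h|$, implemented as above. ∎

## 5. Analysis of Assumptions

We now show that Assumption 2 cannot be removed, and that two small extensions of it are already intractable. An approximation within any finite factor decides whether $\Delta=0$, so it suffices to consider that decision.

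### 5.1 General Log-Concave Distributions

**Proposition 1.** *Suppose $P$ is the standard Gaussian and $\frac12I_n\preceq\nabla^2g\preceq\frac32I_n$. Distinguishing $\Delta=0$ from $\Delta\ge(Cn)^{-n}$ with probability $2/3$ requires at least $2^n/3$ queries, even if each query returns $g$, its gradient and its Hessian.*

*Proof.* Let $\beta(y)=(1-|y|^2)_+^3/12$. This function is $C^2$, and its Hessian has norm at most $1/2$. For $z\in\{-1,1\}^n$, put
$$g_z(x)=\tfrac12|x|^2+\beta(x-z).$$
The open unit balls around these $2^n$ points are disjoint and have equal $P$-measure. Outside the ball around $z$, the ratio $q_z/p$ equals $1/\mathbb E_Pe^{-\beta(X-z)}$. Hence
$$\Delta\ge\tfrac12\,\mathbb E_P\big(1-e^{-\beta(X-z)}\big)\ge c\,P(|X-z|\le\tfrac12)\ge(Cn)^{-n}.$$

Run an algorithm that makes at most $t$ queries on $g=|x|^2/2$, and choose $z$ uniformly and independently. With probability at least $1-t2^{-n}$, no query enters the ball around $z$, and the run on $g_z$ is identical. Correctness in both cases requires $t2^{-n}\ge1/3$. ∎

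Thus even a running time polynomial in $n$ and $\log(1/\Delta)$ is impossible in general.

### 5.2 A Second Layer or a Curved Boundary

The next reductions are variants of standard ones for the positivity of a shallow network (see [16]) and for norm maximization over a polytope.

**Proposition 2.** *Deciding whether $\Delta>0$ is NP-hard in each of the following cases.*

1. *Both potentials are explicit and strongly convex on $\mathbb R^n$, and $g-f$ is one ReLU applied to a one-hidden-layer ReLU network.*
2. *$P$ is uniform on a polytope, $Q$ has the same support, and $g-f=(|x|^2-r)_+$.*

*Proof.* An instance of PARTITION consists of positive integers $w_1,\dots,w_n$. It asks whether $w\cdot z=0$ for some $z\in\{-1,1\}^n$. Put $\gamma=1/(2\max_iw_i)$.

For the first case, define the convex one-hidden-layer networks
$$F=|w\cdot x|+2\sum_i(|x_i|-1)_+,\qquad G=\gamma+\sum_i(|x_i|-1).$$
Let $f=|x|^2/2+F$ and $g=|x|^2/2+\max(F,G)$. Then
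$$g-f=(G-F)_+=\Big(\gamma-|w\cdot x|-\sum_i\big||x_i|-1\big|\Big)_+ .$$
For the second case, use the polytope $\{x\in[-1,1]^n:|w\cdot x|\le1/2\}$ and $r=n-\gamma$.

In both cases, $g-f$ is continuous, vanishes at the origin and is positive at every solution $z$. A solution therefore implies $\Delta>0$.

Conversely, if $\Delta>0$, then $g-f$ is positive at some $x$ in the support. Let $z$ be a nearest sign vector. In both cases $\|x-z\|_1<\gamma$ and $|w\cdot x|\le1/2$, where the second case uses $1-|x_i|\le1-x_i^2$. Thus $|w\cdot z|<1$, and integrality gives $w\cdot z=0$. ∎

Unless NP = RP, Theorem 1 therefore extends neither to a second hidden layer nor to a single quadratic boundary in place of a hyperplane.

## 6. Discussion

Log-concavity suffices for additive approximation of the TV distance but not for relative approximation. Relative approximation becomes possible when the log-ratio is shallow, however complicated the shared potential is and however many pieces the log-ratio has.

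The exponents in Theorem 1 are large, and we have not tried to optimize them. Two classes lie between our upper and lower bounds and remain open. One consists of differences with smooth non-polynomial units, such as two logistic likelihoods on different data sets. The other allows each term of (1) to contain a product of a fixed number of halfspace indicators.

## References

[1] K. Anand, A. Benford and H. Guo. Linear time approximation of the TV distance between product distributions. arXiv:2607.27088, 2026.

[2] S. Bach, M. Broecheler, B. Huang and L. Getoor. Hinge-loss Markov random fields and probabilistic soft logic. *JMLR*, 2017.

[3] C. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*, 1976.

[4] A. Bhattacharyya, G. Cormode, Y. Fu and K. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

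[5] A. Bhattacharyya, W. Feng and P. Srivastava. Approximating the total variation distance between Gaussians. *AISTATS*, 2025.

[6] A. Bhattacharyya, S. Gayen, K. Meel, D. Myrisiotis, A. Pavan and N. Vinodchandran. On approximating total variation distance. *IJCAI*, 2023.

[7] A. Bhattacharyya, S. Gayen, K. Meel, D. Myrisiotis, A. Pavan and N. Vinodchandran. Total variation distance meets probabilistic inference. *ICML*, 2024.

[8] A. Bhattacharyya, S. Gayen, K. Meel and N. Vinodchandran. Efficient distance approximation for structured high-dimensional distributions via learning. *NeurIPS*, 2020.

[9] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[10] J. Bourgain. On the distribution of polynomials on high dimensional convex sets. *Geometric Aspects of Functional Analysis*, 1991.

[11] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

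[12] S. Chen, Z. Dou, S. Goel, A. Klivans and R. Meka. Learning narrow one-hidden-layer ReLU networks. *COLT*, 2023.

[13] S. Chen, A. Klivans and R. Meka. Efficiently learning one hidden layer ReLU networks from queries. *NeurIPS*, 2021.

[14] W. Feng, H. Guo, M. Jerrum and J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS*, 2023.

[15] W. Feng, H. Liu and M. Yang. Approximating the total variation distance between spin systems. *COLT*, 2025.

[16] V. Froese, M. Grillo and M. Skutella. Complexity of injectivity and verification of ReLU neural networks. *COLT*, 2025.

[17] R. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.

[18] A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

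[19] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[20] S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama and K. Fukumizu. Support consistency of direct sparse-change learning in Markov networks. *Ann. Statist.*, 2017.

[21] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[22] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[23] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[24] E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

## Appendix: Proofs

### A.1 A One-Dimensional Estimate

In a frame, $\ell_o$ has median zero and second moment one. A mean and a median differ by at most one standard deviation, so the standard deviation of $\ell_o$ is at least $1/\sqrt2$. By (F3), its density is at most $\sqrt2$. Together with Markov's inequality, this gives, for either sign,
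$$\nu\big(\tfrac18\le\pm\ell_o\le2\big)\ge\tfrac12-\tfrac{\sqrt2}8-\tfrac14\ge0.07 .\tag{10}$$
The density thus exceeds $1/30$ somewhere in each of these two intervals. By log-concavity, it is at least $1/30$ throughout $[-1/8,1/8]$. In particular, $\tau\ge1/8$.

### A.2 Proof of Lemma 1

Assume $c_0\le1/160$. The constants below do not depend on $c_0$, which we decrease once more later.

By Chebyshev's inequality, $\nu(|\ell-\ell_o|>1/16)\le0.01$. By (10), $\ell$ therefore lies in each of $[1/16,3]$ and $[-3,-1/16]$ with probability at least $0.06$. As in A.1, its density is at least $1/50$ on $[-1/16,1/16]$. Hence $\nu(U)\ge\eta/25$.

The functions $\ell_o,\ell,\xi$ are affine functions of a vector $z=z(x)$ of dimension at most three. Choose $z$ affine in $x$, with mean zero and identity covariance under $\nu$. Every affine function $\zeta$ of $z$ then satisfies $|\zeta|\le\|\zeta\|_\nu(1+|z|)$.

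The gradient of $\ell$ with respect to $z$ has length at least $1/\sqrt2-c_0\ge1/2$. For $w>0$, the part of the shell $j\le|z|<j+1$ on which $|\ell|\le w(1+|z|)$ therefore has volume at most $Cw(j+2)^3$. Summing the bound (F3) over the shells gives
$$\nu\big(|\ell|\le w(1+|z|),\ |z|\ge t\big)\le Cwe^{-ct}\qquad(t\ge0).\tag{11}$$
In particular, $\nu(U)\le C\eta$, and $\nu(U\cap\{|z|>R\})\le\nu(U)/2$ for an absolute constant $R$.

Define the convex set
$$K=\{|\ell|\le\xi+(R+2)\eta\}.$$
It contains both $\{|\ell|\le\xi\}$ and $U\cap\{|z|\le R\}$. Thus
$$\nu(K\cap U)\ge\nu(U)/2\ge\eta/50.\tag{12}$$

On $K$, we have $|\ell|\le(R+3)\eta(1+|z|)$. By (11) and (12), $\nu(K)\le C\eta$, and $\nu(K\cap\{|z|>R'\})\le\nu(K)/3$ for an absolute constant $R'$. On the rest of $K$,
$$|\ell_o|\le|\ell|+|\ell-\ell_o|\le(R+4)(1+R')c_0<1/24,$$
once $c_0$ is small enough.

To control the part of $K$ outside $A$, put
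$$F(t)=\mu\big(K\cap\{|\ell_o+t/12|\le1/24\}\big).$$
This function is log-concave by (F1). Since $\tau\ge1/8$, the sets defining $F(0)$ and $F(1)$ lie in $A$ up to null sets. The preceding paragraph gives
$$F(0)\ge\tfrac23\mu(K\cap A),\qquad F(1)\le\tfrac13\mu(K\cap A).$$
Log-concavity now implies $F(j)\le2^{-j}F(0)$ for all integers $j\ge1$. Therefore $\mu(K\setminus A)\le\sum_{j\ge2}F(j)\le F(0)$, and
$$\mu(K)\le2\mu(K\cap A)=4\alpha\,\nu(K)\le C\alpha\eta .$$

Finally, let $E=K\cap U\cap A$. By (12) and the last bound, $\mu_K(E)\ge c$. Inequality (4), followed by (12), gives
$$\|\varphi\|_{\mu_K}\le(Ck)^k\|\varphi\|_{\mu_E}\le\sqrt2\,(Ck)^k\|\varphi\|_{\nu_U}.\qquad∎$$

### A.3 Proof of Lemma 2

Let $\pi$ be the density of $\nu$. Log-concavity gives $\pi(X)\pi(Y)\le\pi(Z_t)\pi(Z_{1-t})$. The linear map $(X,Y)\mapsto(Z_t,Z_{1-t})$ has determinant $(1-2t)^n$, which is at least $1/2$ for $0\le t\le T$. A change of variables gives $\mathbb EF(Z_t)\le2\int F\,d\nu$, proving (6).

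Consider the event that $y=\ell_o(Y)$ lies in $[1/8,2]$ and
$$\ell_o(X)=-\frac{yt}{1-t}\quad\text{for some }t\in[T/3,T/2].$$
For each such $y$, the allowed values of $\ell_o(X)$ form a subinterval of $[-1/8,0]$ of length at least $T/48$. By A.1, the event has probability at least $2c_1T$ for an absolute $c_1>0$. On it, $t_o\in[T/3,T/2]$ and $\sigma_o\in[1/8,3]$.

For $u\ne v$,
$$t_u-t_v=\frac{V_{uv}}{\sigma_u\sigma_v},\qquad V_{uv}=\ell_v(X)\ell_u(Y)-\ell_u(X)\ell_v(Y).$$
With $r=|\int\ell_u\ell_v\,d\nu|$, we have $\mathbb EV_{uv}^2=2(1-r^2)$ and $\rho(u,v)^2=2(1-r)$. Hence
$$\rho(u,v)^2\le\mathbb EV_{uv}^2\le2\rho(u,v)^2 .$$
Also, $\mathbb E(\sigma_v-\sigma_o)^2\le2\rho(o,v)^2$.

Apply Chebyshev's inequality to these quantities, and apply (F2) to the quadratic polynomial $V_{uv}$ under $\nu\otimes\nu$. For $M\ge1$, outside an event of probability $Cm^2M^{-1/2}$, all indices satisfy
$$\rho(u,v)/M\le|V_{uv}|\le M\rho(u,v),\qquad|\sigma_v-\sigma_o|\le M\rho(o,v).$$
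Choose $M=(Cnm^2)^2$ so that the exceptional probability is at most $c_1T$. Let $\mathcal E$ be the event of the second paragraph with this exceptional event removed.

On $\mathcal E$, we have $|\sigma_v|\le3+\sqrt2M\le2M$, and so $|t_u-t_v|\ge\rho(u,v)/(4M^3)$. If $\rho(o,u),\rho(o,v)\le1/(16M)$, then $\sigma_u,\sigma_v\ge1/16$, and so $|t_u-t_v|\le256M\rho(u,v)$. All three claims follow, since $\Lambda\ge256M^3$ for large $C_1$. ∎

### A.4 Proof of Lemma 3

The quantity $d(u,v)$ is the probability that two sign functions disagree, minimized over a global change of sign. It therefore satisfies the triangle inequality, and $|\alpha_u-\alpha_v|\le d(u,v)$.

Along a link, the smaller of $\alpha_u,\alpha_v$ is at least $1-\Lambda^{-5}$ times the larger. Every $u\in\mathcal C$ is reached from $o$ by fewer than $m$ links. Thus
$$\alpha/2\le\alpha_u\le2\alpha,\qquad d(o,u)\le2m\Lambda^{-5}\alpha .$$
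Since $\nu\le\mu/(2\alpha)$, one of $\nu(\ell_o\ell_u<0)$ and $\nu(\ell_o\ell_u>0)$ is at most $m\Lambda^{-5}$.

On $\mathcal E$, the open interval of radius $\rho(o,u)/\Lambda$ around $t_o$ lies in $[0,T]$. On this interval, $\ell_u(Z_t)$ keeps its sign while $\ell_o(Z_t)$ changes sign at the midpoint. By (6), both probabilities are therefore at least $c_1\rho(o,u)/(2\Lambda)$. It follows that
$$\rho(o,u)\le2m\Lambda^{-4}/c_1\le\Lambda^{-2}.$$

Now let $v\notin\mathcal C$ and $\eta=\rho(u,v)$. If $\eta>c_0$, then $\eta\ge\Lambda^{-6}$. Otherwise, choose $\tilde\ell_v=\pm\ell_v$ so that $\xi=\ell_u-\tilde\ell_v$ has norm $\eta$. The set on which $\ell_u$ and $\tilde\ell_v$ have opposite signs lies in
$$\{|\ell_u|\le\xi\}\cup\{|\ell_u|\le-\xi\}.$$
Lemma 1 gives $d(u,v)\le C\alpha\eta$. Since $u$ and $v$ are not linked, $d(u,v)>\Lambda^{-5}\alpha/2$. Hence $\eta\ge\Lambda^{-5}/(2C)\ge\Lambda^{-6}$. ∎

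### A.5 Proof of Lemma 4

Put $H=\|\varphi_S\|_{\nu_U}$, and assume $H>0$. By Lemmas 2 and 3, on $\mathcal E$ the knots are distinct, and those of $\mathcal C$ lie in $[T/4,3T/4]$ and have positive slopes.

*Step 1: a point where $\varphi_S$ is large.* Let $E=\{x\in U:|\varphi_S(x)|<\gamma H\}$. By (F2) for $\nu_U$ and Lemma 1, $\nu(E)\le Ck\gamma^{1/k}\eta$. By (6) and Markov's inequality,
$$\Pr\Big(\int_0^T\mathbf 1_E(Z_t)\,dt\ge\eta/\Lambda\Big)\le CT\Lambda k\gamma^{1/k}.$$
Choose $\gamma=(Ck\Lambda)^{-k}$ so that this is at most $c_1T/2$. Removing this event from $\mathcal E$ leaves an event $\mathcal E'$ of probability at least $c_1T/2$.

On $\mathcal E'$, all times with $|t-t_i|\le\eta/\Lambda$ lie in $[0,T]$ and satisfy $Z_t\in U$. They cannot all satisfy $Z_t\in E$. Hence some $t^*$ has
$$|t^*-t_i|\le\eta/\Lambda,\qquad|\varphi_S(Z_{t^*})|\ge\gamma H .$$

*Step 2: a large polynomial piece of $h$.* The knots divide $(0,T)$ into open intervals. On each such interval $J$, the function $h(Z_t)$ agrees with a univariate polynomial $h_J$ of degree at most $k$. Crossing $t_u$ from left to right, for $u\in S$, adds $\varphi_u(Z_t)$ to this polynomial.

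Among the ordered knots, consider the maximal runs of consecutive knots that belong to $S$. Each run has an interval $J^-$ immediately to its left and an interval $J^+$ immediately to its right. As polynomials in $t$,
$$\varphi_S(Z_t)=\sum_{\text{runs}}\big(h_{J^+}(t)-h_{J^-}(t)\big).$$
There are at most $m$ runs. One of these intervals $J$ therefore satisfies
$$|h_J(t^*)|\ge\gamma H/(2m).$$

*Step 3: this interval is long enough.* One endpoint of $J$ is $t_u$ for some $u\in S$. Suppose the other is $t_v$ with $v\in\mathcal C\setminus S$. Then Lemma 2 and (7) give
$$|J|\ge\frac{\rho(u,v)}\Lambda\ge\frac\eta\Lambda,\qquad|t^*-t_u|\le\frac\eta\Lambda+\Lambda\rho(u,i)\le2m\Lambda^2|J| .$$
Otherwise, the other endpoint is $0$, $T$, or a knot from outside $\mathcal C$. Then Lemmas 2 and 3 give $|J|\ge\min(T/4,\Lambda^{-7})=\Lambda^{-7}$.

In every case, $|J|\ge\eta\Lambda^{-7}$, and $J\cup\{t^*\}$ lies in an interval of length at most $2\Lambda^7|J|$.

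*Step 4: integration.* By (F4), on at least half of $J$,
$$|h(Z_t)|\ge\gamma'H,\qquad\gamma'=\frac{\gamma}{4m(16\Lambda^7)^k}.$$
Otherwise, (F4) would give $|h_J(t^*)|\le\gamma H/(4m)$, contradicting Step 2. Taking expectations, and using (6) and $\nu\le\mu/(2\alpha)$, we obtain
$$\frac{c_1T}2\cdot\frac{\eta}{2\Lambda^7}\cdot\gamma'\psi(H)\le\mathbb E\int_0^T\psi(h(Z_t))\,dt\le\frac{TI}\alpha .$$
Thus
$$\alpha\eta\,\psi(H)\le\frac{4\Lambda^7}{c_1\gamma'}\,I\le(2knm)^{Ck}I.\qquad∎$$
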